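\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\title{A short proof of the Thompson-Hedge regret bound, in corrected form,\\ for the Bayesian adversarial multi-node bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian adversarial multi-node bandit models the defence of a smart grid with unknown attack rates and drifting attack costs. The main theorem of Xu, Liu, Mo and Dong (2021) bounds the Bayesian sup regret of their Thompson-Hedge algorithm by $(8+2\sqrt2)(m\mathcal V_T\ln N)^{1/3}T^{2/3}$. This paper shows that the theorem is false as printed, so it has no proof at full strength. The printed learning rate is too small, and no policy meets the bound on the whole stated range of horizons. A corrected theorem is then given a short proof. With the learning rate tuned to the batch size, an index corrected, and samples drawn from the exact posterior, the original bound holds with its original constant once $T$ also exceeds a threshold depending only on the number of nodes $N$. The prior and the variation budget are as general as before, and the adversary may still know the attack rates. The proof uses one telescoping inequality twice and quotes only Hoeffding's bounds.
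\end{abstract}

\section{Introduction}
A grid operator who can probe one node per day has to learn how often each node is attacked, while the damage per attack keeps changing. \citet{xu} model this task as a Bayesian adversarial multi-node bandit (MNB) and propose the Thompson-Hedge algorithm, which feeds posterior samples to a periodically restarted Hedge algorithm. Their Theorem~1 asserts a regret bound that is only logarithmic in the number of nodes. I know of no later proof or correction of it.

Their argument first analyses a Hedge algorithm that knows the attack rates. It combines a quoted guarantee for Hedge \citep{fs} with the batching method of \citet{bgz}. It then asserts that replacing the true rates by posterior samples costs nothing. This second step is invalid, as explained in Section~\ref{sec:app}, and a correct proof has to pay for learning the rates.

The usual tool for that purpose is the analysis of posterior sampling by confidence radii \citep{rvr,orv}. Two things prevent its direct use. Thompson-Hedge accumulates many samples, so it does not choose a node with the posterior probability that the node is best. Also, the adversary here knows the unknown parameter, which Bayesian analyses such as that of \citet{neu} exclude. The closest earlier argument is the study of Boltzmann exploration by \citet{boltz}. Their Theorem~2 uses a fixed initial phase, tuned to a known reward gap, in which every arm has probability at least $1/(eN)$. The proof below uses the same floor for one node per batch, and stops when that node falls through it. An early stop is possible only after the algorithm has probed poorly known nodes, and this cannot happen often.

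The contributions are the following.
\begin{itemize}
\item[1.] The bound of \citet{xu} is proved for the corrected algorithm, with the same batch size, constant and regret function, for horizons above an explicit threshold (Theorem~\ref{thm}). No auxiliary algorithm or quoted regret theorem is needed. A single inequality gives both the regret in a batch and the exploration in it.
\item[2.] The printed theorem is disproved in two independent ways. The learning rate must be changed (Proposition~\ref{prop:rate}), and every policy needs a threshold that grows with $N$ (Proposition~\ref{prop:all}).
\end{itemize}

Section~\ref{sec:form} recalls the model and the printed claim. Section~\ref{sec:th} gives the corrected algorithm and theorem. Section~\ref{sec:app} contains the counterexamples, and Section~\ref{sec:end} concludes. The batch lemma is proved in the Appendix.

\section{Problem formulation}\label{sec:form}
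There are $N\ge2$ nodes, with independent attack rates $\lambda_i\sim\mathrm{Gamma}(\alpha_i,\beta_i)$ (shape and rate). Given $\lambda$, the attack counts $K_{i,t}$ are independent, and $K_{i,t}$ is distributed as the minimum of an integer $m\ge1$ and a Poisson variable with mean $\lambda_i$. Write $\mu_i=\mu(\lambda_i)\in[0,m]$ for its mean. An attack on node $i$ at time $t$ costs $c_{i,t}\in[0,1/m]$.

At time $t$ the operator probes a node $i_t$, and then sees $K_{i_t,t}$ and the costs of all nodes. The mean reward of node $i$ is
\[
r_{i,t}\triangleq\mu_ic_{i,t}\in[0,1].
\]
Let $\mathbb C_T$ be the set of cost sequences $\vec c_T$ with $\sum_{t<T}\max_i|c_{i,t+1}-c_{i,t}|\le\mathcal V_T$. The regret and the Bayesian sup regret of a policy $\pi$ are
\begin{align*}
R^\pi(\lambda,\vec c_T,T)&\triangleq\E^\pi\Big[\sum_{t=1}^T\big(\max_ir_{i,t}-r_{i_t,t}\big)\,\Big|\,\lambda\Big],\\
\mathcal R^\pi(\mathbb C_T,T)&\triangleq\E_\lambda\Big[\sup_{\vec c_T\in\mathbb C_T}R^\pi(\lambda,\vec c_T,T)\Big].
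\end{align*}
The supremum is inside the expectation, so the costs may depend on $\lambda$.

\begin{assumption}\label{ass}
For some $T_0\ge1$, the budget satisfies $1\le m\mathcal V_T\le T$ whenever $T\ge T_0$.
\end{assumption}

Throughout, put
\[
V\triangleq m\mathcal V_T,\qquad
\rho\triangleq\Big(\frac{V\ln N}{T}\Big)^{1/3},\qquad
\Delta\triangleq\Big\lceil\frac{\ln N}{\rho^2}\Big\rceil,\qquad
L\triangleq\ln(eNT).
\]
Thus $\Delta=\lceil(\ln N)^{1/3}(T/V)^{2/3}\rceil$ is the original batch size. Theorem~1 of \citet{xu} claims that, for every $T\ge T_0$, Thompson-Hedge satisfies
\begin{equation}\label{claim}
\mathcal R^\pi(\mathbb C_T,T)\le(8+2\sqrt2)(m\mathcal V_T\ln N)^{1/3}T^{2/3}=(8+2\sqrt2)\,\rho T.
\end{equation}

\section{Thompson-Hedge algorithm}\label{sec:th}
This section states the corrected algorithm, two lemmas and the main theorem.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
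\textbf{Algorithm 1: Thompson-Hedge algorithm}, with base $\varepsilon=e^\eta$.

Split $\{1,\dots,T\}$ into consecutive batches of length $\Delta$, the last possibly shorter. At the start of each batch set all weights $\omega^i$ to $1$. At each time $t$:
\begin{enumerate}
\item Draw $i_t$ from the distribution $p_t^i=\omega^i/\sum_j\omega^j$, and observe $K_{i_t,t}$ and all the $c_{i,t}$.
\item For each $i$, draw $\hat\lambda_{i,t}$ from the posterior of $\lambda_i$ given the counts observed so far at node $i$, and set $\hat\mu_{i,t}=\mu(\hat\lambda_{i,t})$.
\item For each $i$, multiply $\omega^i$ by $\varepsilon^{\hat r_{i,t}}$, where $\hat r_{i,t}=\hat\mu_{i,t}c_{i,t}\in[0,1]$.
\end{enumerate}
\end{minipage}}
\medskip

This differs from the pseudocode of \citet{xu} in three places.
\begin{itemize}
\item[(i)] \emph{Learning rate.} The printed base is $(1-\sqrt{\ln N/(2T)})^{-1}$. Here any $\eta\in[\rho/2,\rho]$ is allowed. This covers the printed formula with $\Delta$ in place of $T$ when $\rho<1/8$; for larger $\rho$ the bound is trivial.
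\item[(ii)] \emph{Index.} The printed update uses the cost $c_{i_t,t}$ of the probed node for every $i$. I read this as a misprint for $c_{i,t}$.
\item[(iii)] \emph{Posterior.} The text and the proof of \citet{xu} call for posterior samples, but the pseudocode uses the recursion $(\alpha,\beta)\to(\alpha+k,\beta+1)$. This gives the posterior only until a truncated count $k=m$ is seen. Here the density is the gamma prior times the truncated Poisson likelihood, normalized. Remark~\ref{rem:gamma} shows how to keep the recursion instead.
\end{itemize}

Two bounds of \citet{hoef} are used. A variable $X\in[0,1]$ satisfies $\ln\E e^{\eta X}\le\eta\E X+\eta^2/8$ (Hoeffding's lemma). The average of $n$ independent such variables differs from its mean by more than $y$ with probability at most $2e^{-2ny^2}$ (Hoeffding's inequality).

The first lemma is deterministic. It concerns one batch of Hedge run on inexact rewards, and charges each error only with the probability of the node that carries it.

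\begin{lemma}\label{lem:batch}
Let $\eta>0$. For $t=1,\dots,\ell$, let $r_t,\hat r_t\in[0,1]^N$ satisfy
\[
|r_{i,t}-r_{i,1}|\le v,\qquad|\hat r_{i,t}-r_{i,t}|\le w_{i,t},
\]
where each $w_{i,t}>0$ is non-increasing in $t$. Let $p_t^i$ be the probabilities proportional to $\exp(\eta\sum_{s<t}\hat r_{i,s})$, and let $g_t\triangleq\max_ir_{i,t}-\sum_ip_t^ir_{i,t}$. Then
\[
\sum_{t=1}^\ell g_t\le\frac{\ln N+1/4}{\eta}+\ell\Big(4v+\frac\eta4\Big)+20N\eta\ell\sum_{t=1}^\ell\sum_ip_t^iw_{i,t}^2 .
\]
\end{lemma}

The proof is in the Appendix. The second lemma supplies error bounds that do not involve the costs. It uses the standard device of drawing all observations in advance \citep[Chapter~1]{sliv}. Given $\lambda$, draw independent counts $Y_{i,1},\dots,Y_{i,T}$ for each node $i$, and let the $n$th probe of that node return $Y_{i,n}$. Given these, for $0\le n\le T$ and $1\le t\le T$, draw $\hat\lambda_{i,t}^{(n)}$ independently from the posterior of $\lambda_i$ given $Y_{i,1},\dots,Y_{i,n}$. In line~2 the algorithm takes $\hat\lambda_{i,t}^{(n)}$, with $n$ the current number of probes of node $i$. Line~1 uses fresh randomness. For each fixed $\lambda$ and $\vec c_T$ this reproduces the law of Algorithm~1.

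\begin{lemma}\label{lem:post}
Let $w(n)\triangleq\sqrt{12L/(n+1)}$, and let $G$ be the event that $|\mu(\hat\lambda_{i,t}^{(n)})-\mu_i|\le m\,w(n)$ for all $i,n,t$. Then $\Pr(G^c)\le1/T$, where $\lambda$ is drawn from the prior.
\end{lemma}

\begin{proof}
The case $n=0$ is automatic because $w(0)\ge1$. Fix $i$, $t$ and $n\ge1$, and let $\bar Y$ be the average of $Y_{i,1},\dots,Y_{i,n}$. Hoeffding's inequality, applied given $\lambda$, yields
\[
\Pr\big(|\bar Y-\mu(\lambda_i)|>m\,w(n)/2\big)\le2e^{-nw(n)^2/2}\le2e^{-3L}.
\]
By the definition of the posterior, $(\bar Y,\hat\lambda_{i,t}^{(n)})$ has the same law as $(\bar Y,\lambda_i)$. So the same estimate holds with $\hat\lambda_{i,t}^{(n)}$ in place of $\lambda_i$. The triangle inequality and a union bound give $\Pr(G^c)\le4NT^2e^{-3L}\le1/T$.
\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\pi$ be Algorithm~1 with $\rho/2\le\eta\le\rho$. For every $T\ge T_0$,
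\begin{equation}\label{main}
\mathcal R^\pi(\mathbb C_T,T)\le8\rho T+250N^2L^2\,\frac{\ln N}{\rho}.
\end{equation}
In particular, the original bound \eqref{claim} holds whenever also
\begin{equation}\label{thr}
TV^2\ge(90N^2L^2)^3\ln N.
\end{equation}
It therefore holds for all $T\ge\max\{T_0,T_1\}$, where $T_1=O(N^6\ln^7N)$ depends only on $N$.
\end{theorem}

\begin{proof}
The regret is at most $T$, so assume $\rho<1/8$. Then $\ln N/\rho^2>44$ and $\rho^2T/\ln N=V/\rho>8$, which gives
\begin{equation}\label{round}
\Delta\le1.03\,\frac{\ln N}{\rho^2},\qquad
\Big\lceil\frac T\Delta\Big\rceil\le\frac98\cdot\frac{\rho^2T}{\ln N}.
\end{equation}
Fix $\lambda$ and $\vec c_T\in\mathbb C_T$. Let $n_{i,t}$ be the number of probes of node $i$ before time $t$, and put
\[
w_{i,t}\triangleq w(n_{i,t}),\qquad W\triangleq\sum_{t=1}^T\sum_ip_t^iw_{i,t}^2.
\]
With $g_t\in[0,1]$ as in Lemma~\ref{lem:batch}, the regret equals $\E[\sum_tg_t\mid\lambda]$.

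\medskip\noindent\textit{a) Sum over the batches.}
The sample $\hat\mu_{i,t}$ rests on $n_{i,t}$ or $n_{i,t}+1$ counts, and $c_{i,t}\le1/m$. Hence $|\hat r_{i,t}-r_{i,t}|\le w_{i,t}$ on $G$. Apply Lemma~\ref{lem:batch} to each batch, taking for $v$ the sum of $\max_i|r_{i,t+1}-r_{i,t}|$ within that batch. These values of $v$ add up to at most $V$, because $\mu_i\le m$. So on $G$,
\[
\sum_{t=1}^Tg_t\le\Big\lceil\frac T\Delta\Big\rceil\frac{\ln N+1/4}{\eta}+4\Delta V+\frac{\eta T}4+20N\eta\Delta W.
\]
By \eqref{round} and $V\ln N=\rho^3T$, the first three terms are at most $3.1\rho T$, $4.2\rho T$ and $0.25\rho T$. Their sum is less than $8\rho T$.

\medskip\noindent\textit{b) Upper bound of $W$.}
Both $p_t$ and $w_{i,t}$ are determined before $i_t$ is drawn, and the $n$th probe of a node has $w_{i_t,t}^2=12L/n$. Therefore
\[
\E[W\mid\lambda]=\E\Big[\sum_{t=1}^Tw_{i_t,t}^2\,\Big|\,\lambda\Big]\le N\sum_{n=1}^T\frac{12L}{n}\le12NL^2.
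\]

\medskip\noindent\textit{c) Upper bound of the Bayesian sup regret.}
Steps a) and b), with $\eta\Delta\le1.03\ln N/\rho$, give
\[
R^\pi(\lambda,\vec c_T,T)\le8\rho T+248N^2L^2\,\frac{\ln N}{\rho}+T\Pr(G^c\mid\lambda).
\]
The right side does not involve $\vec c_T$, so it bounds the supremum over $\mathbb C_T$. By Lemma~\ref{lem:post}, its last term has prior mean at most $1$. This proves \eqref{main}.

Finally, $(\rho^2T/\ln N)^3=TV^2/\ln N$. So under \eqref{thr} the second term of \eqref{main} is at most $\frac{250}{90}\rho T<2\sqrt2\,\rho T$. Since $V\ge1$, condition \eqref{thr} holds once $T/\ln^6(eNT)\ge90^3N^6\ln N$, which gives $T_1$.
\end{proof}

\begin{remark}\label{rem:gamma}
Samples from the gamma recursion converge to $\mu_i$, not to $\lambda_i$, as node $i$ is probed more often. The recursion can be kept if line~2 sets $\hat\mu_{i,t}=\min\{\hat\lambda_{i,t},m\}$. Indeed, $Z\sim\mathrm{Gamma}(a,1)$ satisfies $\Pr(|Z-a|>\sqrt{2ax}+x)\le2e^{-x}$ \citep[Section~2.4]{blm}. After $n\ge1$ probes the sample is $Z/(\beta_i+n)$, with $a=\alpha_i+n\bar Y$. Taking $x=3L$ and using Hoeffding's inequality for $\bar Y$, its distance from $\mu_i$ is at most
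\[
\frac1n\Big(\sqrt{6L(\alpha_i+nm)}+3L+m\sqrt{3nL/2}+\alpha_i+\beta_im\Big)
\]
outside an event of probability $4e^{-3L}$. For $n\ge L$ this is at most $m\sqrt{AL/(n+1)}$, where $A\ge2$ depends only on the prior. For $n<L$ the clipped sample meets that bound trivially. Hence Lemma~\ref{lem:post} holds with $A$ in place of $12$, and Theorem~\ref{thm} holds with $250$ and $90$ replaced by constants depending on the prior.
\end{remark}

\begin{remark}
The rate in \eqref{claim} is not optimal for this model, contrary to Remark~1 of \citet{xu}. Following the upper confidence bound method of \citet{acf}, probe at each time $t\ge2$ a node maximizing $(\hat\mu_{i,t-1}+mw_{i,t})c_{i,t-1}$. On $G$ this index lies between $r_{i,t-1}$ and $r_{i,t-1}+2w_{i,t}$. The regret at time $t$ is then at most $2w_{i_t,t}+2\max_i|r_{i,t}-r_{i,t-1}|$. Since $\sum_tw_{i_t,t}\le2\sqrt{12LNT}$, the Bayesian sup regret is at most $2+2V+14\sqrt{LNT}$. For fixed $N$ and $V=o(T)$ this is $o(\rho T)$.
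\end{remark}

\section{Applicability of the printed theorem}\label{sec:app}
Step c) of the original proof infers from the equality in law of $\hat\lambda$ and $\lambda$ that sampling causes no loss of reward. For a selection rule $p(\cdot)$, that equality gives $\E[p^i(\hat\lambda)\mu(\hat\lambda_i)]=\E[p^i(\lambda)\mu(\lambda_i)]$. The reward actually earned involves $\E[p^i(\hat\lambda)\mu(\lambda_i)]$, which is a different quantity. The same step also exchanges the supremum over costs with the prior expectation. This section shows that the statement itself fails. Both examples have costs that are constant in time, and so lie in every $\mathbb C_T$.

\subsection{Sensitivity to the learning rate}
Weights that move slowly keep probability on bad nodes, as in Proposition~1 of \citet{boltz}. The next bound applies to the printed algorithm whether or not corrections (ii) and (iii) are made.

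\begin{proposition}\label{prop:rate}
Suppose $\pi$ probes nodes in proportion to weights that are reset to $1$ every $\Delta$ steps and are multiplied at each step by factors in $[1,e^\eta]$, where $\eta>0$. Then
\[
\mathcal R^\pi(\mathbb C_T,T)\ge\frac{\E\mu_1}{2m}\cdot\frac{T}{1+\eta\Delta}.
\]
Consequently, for any fixed $N\ge2$, $m$ and prior, and any budget $\mathcal V_T=o(T)$ satisfying Assumption~\ref{ass}, the algorithm with the printed base violates \eqref{claim} for all large $T$.
\end{proposition}

\begin{proof}
Give node $1$ cost $1/m$ and all other nodes cost $0$. Each probe of another node loses $\mu_1/m$. After $k$ steps of a batch all weights lie in $[1,e^{\eta k}]$, so such a probe has probability at least $(N-1)/(Ne^{\eta k})\ge e^{-\eta k}/2$. For a batch of length $\ell\le\Delta$,
\[
\sum_{k=0}^{\ell-1}e^{-\eta k}\ge\frac{1-e^{-\eta\ell}}{\eta}\ge\frac{\ell}{1+\eta\ell}\ge\frac{\ell}{1+\eta\Delta}.
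\]
Summing over batches proves the lower bound. The printed base has $\eta=O(T^{-1/2})$, while $\rho\Delta\le\rho+\ln N/\rho=O(T^{1/3})$. Hence
\[
\frac{\mathcal R^\pi(\mathbb C_T,T)}{\rho T}\ge\frac{\E\mu_1}{2m\,(\rho+O(T^{-1/6}))},
\]
which tends to infinity because $\rho\to0$.
\end{proof}

The last display also refutes \eqref{claim} for linearly growing budgets with $\rho\le\E\mu_1/(22m)$.

\subsection{Sensitivity to the number of nodes}
The second obstruction concerns all policies. It is an explicit case of the lower bounds for many-armed bandits of \citet{berry}, \citet{wam} and \citet{bayati}. The prior is one of the two used in the experiments of \citet{xu}.

\begin{proposition}\label{prop:all}
Let $m=1$ and $\lambda_i\sim\mathrm{Gamma}(1,4)$ for all $i$. Every policy $\pi$ satisfies
\[
\mathcal R^\pi(\mathbb C_T,T)\ge\tfrac49T^{4/5}-TN^{-1/4}.
\]
Consequently, if $\mathcal V_T\equiv1$ (so that one may take $T_0=1$), $T$ is large and $N=\lceil T^{5/6}\rceil$, then every policy violates \eqref{claim}.
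\end{proposition}

\begin{proof}
Let all costs equal $1$. The variables $z_i\triangleq1-\mu_i=e^{-\lambda_i}$ satisfy $\Pr(z_i\le y)=y^4$ on $[0,1]$, so $\E z_i=4/5$. Put $S\triangleq\E\sum_tz_{i_t}$, and let $D$ be the expected number of distinct nodes probed.

Whether node $i$ is ever probed is determined by the policy's own randomness and the counts at the other nodes. That event is therefore independent of $z_i$. Counting only first probes gives $S\ge\frac45D$. Likewise, the probability that some probed node has $z_i\le y$ is at most $y^4D$. With $y=T^{-1/5}$,
\[
S\ge Ty(1-y^4D)=T^{4/5}-D\ge T^{4/5}-\tfrac54S,
\]
so $S\ge\frac49T^{4/5}$. The $z_i^4$ are independent and uniform on $[0,1]$, so Jensen's inequality gives $\E\min_iz_i\le(N+1)^{-1/4}$. The lower bound follows from $\mathcal R^\pi\ge S-T\,\E\min_iz_i$.

For $N=\lceil T^{5/6}\rceil$ this bound is at least $\frac49T^{4/5}-T^{19/24}$, which has order $T^{4/5}$. The right side of \eqref{claim} is only $O(T^{2/3}\ln^{1/3}T)$.
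\end{proof}

\section{Concluding remarks}\label{sec:end}
Theorem~1 of \citet{xu} is false as printed. Its bound does hold for the corrected algorithm at long horizons, with the same constant and against the same adversary. The proof reduces to one deterministic lemma about Hedge, one union bound and a harmonic sum.

The threshold in Theorem~\ref{thm} is large, and I do not claim that it is sharp. Proposition~\ref{prop:all} shows that a threshold depending only on $N$ must have order at least $N^{6/5}$, while Theorem~\ref{thm} gives $O(N^6\ln^7N)$. The exact order for Thompson-Hedge is left open.

\appendix
\section{Proof of Lemma~\ref{lem:batch}}
Let $j$ maximize $r_{i,1}$ over $i$. Then $r_{j,t}\ge\max_ir_{i,t}-2v$ for every $t$. Put
\[
\gamma\triangleq2v+\frac\eta8,\qquad
U_k\triangleq\sum_{t=1}^kw_{j,t},\qquad
J\triangleq eN\sum_{t=1}^\ell\sum_ip_t^iw_{i,t}^2 .
\]
The formula for $p_t$ also defines $p_{\ell+1}$.

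\medskip\noindent\textbf{Step 1 Telescoping.}
By Hoeffding's lemma,
\begin{align*}
\frac1\eta\ln\frac{p_{t+1}^j}{p_t^j}
&=\hat r_{j,t}-\frac1\eta\ln\sum_ip_t^ie^{\eta\hat r_{i,t}}
\ge\hat r_{j,t}-\sum_ip_t^i\hat r_{i,t}-\frac\eta8\\
&\ge g_t-\gamma-w_{j,t}-\sum_ip_t^iw_{i,t}.
\end{align*}
Sum over $t\le k$. Here $p_1^j=1/N$, and $\sum_{t\le k}\sum_ip_t^iw_{i,t}\le\sqrt{kJ}$ by the Cauchy--Schwarz inequality. So for every $k\le\ell$,
\begin{equation}\label{key}
0\le\sum_{t=1}^kg_t\le\frac{\ln(Np_{k+1}^j)}{\eta}+k\gamma+U_k+\sqrt{kJ}.
\end{equation}

\medskip\noindent\textbf{Step 2 Upper bounding $U_\ell$.}
The claim is that
\begin{equation}\label{under}
U_\ell\le\sqrt{\ell J}+\ell\gamma+3\eta\ell J.
\end{equation}
Let $h\le\ell$ be the largest index such that $p_t^j\ge1/(eN)$ for all $t\le h$. Then $h\ge1$ and $\sum_{t\le h}w_{j,t}^2\le J$, so $U_h\le\sqrt{hJ}$.

If $h=\ell$ or $U_\ell\le\ell\gamma$, then \eqref{under} holds. Otherwise $p_{h+1}^j<1/(eN)$ and, since $w_{j,t}$ is non-increasing,
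\[
\gamma<\frac{U_\ell}{\ell}\le\frac{U_h}{h}\le\sqrt{\frac Jh}.
\]
Now \eqref{key} with $k=h$ gives $1/\eta\le h\gamma+U_h+\sqrt{hJ}\le3\sqrt{hJ}$. Therefore $U_\ell/\ell\le J/\sqrt{hJ}\le3\eta J$, which proves \eqref{under}.

\medskip\noindent\textbf{Step 3 Upper bounding the regret.}
Use \eqref{key} with $k=\ell$, together with $p_{\ell+1}^j\le1$ and \eqref{under}:
\[
\sum_{t=1}^\ell g_t\le\frac{\ln N}{\eta}+2\ell\gamma+2\sqrt{\ell J}+3\eta\ell J
\le\frac{\ln N+1/4}{\eta}+2\ell\gamma+7\eta\ell J.
\]
The last step uses $2\sqrt{\ell J}\le1/(4\eta)+4\eta\ell J$. Since $7e<20$, the lemma follows.\hfill$\square$

\end{document}
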